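\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rmax}{rmax}
\allowdisplaybreaks
\begin{document}
\title{Optimal Jacobian Complexity for Strongly Convex\\ Finite-Sum Composition without Inner Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-Sum Composition without Inner Smoothness}
\institute{}
\maketitle

\begin{abstract}
Many learning and risk management tasks call for minimizing an average of $n$ outer functions composed with an average of $m$ inner maps. Hsieh et al.\ analyzed the compositional stochastic average gradient method (C-SAG) under three assumptions: a strongly convex objective, bounded inner Jacobians, and Lipschitz outer gradients. The other linear rates we know for this problem also require Lipschitz Jacobians. We return to the three assumptions and introduce a compositional sliding method (C-SLIDE). With $N=m+n$ and condition number $\kappa$, it reduces an initial gap $\Delta$ to $\epsilon$ using $O((N+N^{3/4}\sqrt\kappa)\log(\Delta/\epsilon))$ inner values and outer gradients. It uses $O(\Psi)$ Jacobians, where
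\[
\Psi=\int_\epsilon^\Delta\min\Big\{\kappa^2+\frac{M^2}{\mu_f t},\ m\Big(\kappa+\frac{M^2}{\mu_f t}\Big)\Big\}\frac{dt}{t},
\]
$\mu_f$ is the strong convexity parameter, and $M$ measures the outer gradient at the solution. For $\kappa$ above an absolute constant, we prove that every randomized algorithm needs $\Omega(\Psi)$ Jacobians in high dimension, whatever its budget for the other queries. Thus a uniform linear rate in all three oracles exists exactly when $M=0$, and the Jacobian complexity is then $\Theta(\kappa\min\{\kappa,m\}\log(\Delta/\epsilon))$. The total query complexity is $\Theta(\Psi)$ whenever $\min\{m,\kappa\}\ge\sqrt N$.
\keywords{Compositional Finite-sum Optimization \and Variance Reduction \and Gradient Sliding \and Oracle Complexity \and Convex Optimization}
\end{abstract}

\section{Introduction}

Policy evaluation, risk-averse learning and portfolio selection lead to objectives $f=F\circ G$ in which $F$ averages $n$ functions $F_i$ and $G$ averages $m$ maps $G_j$ \cite{lian,wang}. Following \cite{hsieh}, we call these finite-sum compositions of expected value functions (FS-CEVF). Inserting a sampled inner value into an outer gradient gives a biased estimate, so methods for ordinary finite sums, such as SAG \cite{sag} and SVRG \cite{svrg}, do not apply directly.

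Lian et al.\ \cite{lian} obtained linear convergence for strongly convex FS-CEVF problems. Write $N=m+n$. Their method and that of Huo et al.\ \cite{huo} halve the error with $O(N+\bar\kappa^3)$ queries, where $\bar\kappa$ is a condition number. Zhang and Xiao obtained $O(N+N^{2/3}\bar\kappa)$ \cite{csaga}, and $O(m+\sqrt m\,\bar\kappa)$ for a single outer function \cite{civr}. Xu and Xu \cite{xu} obtained $O(N+\bar\kappa^{2.5})$ and noted that lower bounds were open. All of these results assume Lipschitz inner Jacobians, and $\bar\kappa$ grows with their Lipschitz constant.

Less is known without that assumption. In the stochastic setting, Wang et al.\ \cite{wang} need $O(\epsilon^{-3/2})$ queries. Zhang and Lan \cite{zhanglan} need $O(1/\epsilon)$ if both layers are convex and the outer layer is monotone or the inner layer is affine. One can also ignore the finite sums and restart the full gradient method of Goujaud et al.\ \cite{goujaud}, at a price of order $N$ per step. Hsieh et al.\ \cite{hsieh} state a linear rate for C-SAG assuming only that $f$ is $\mu_f$-strongly convex, that $\|\partial G_j\|\le B_G$, and that each $\nabla F_i$ is $L_F$-Lipschitz. That statement does not hold in this generality (Remark~\ref{rem:csag}).

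We determine what these three assumptions allow. The answer depends on $\kappa=B_G^2L_F/\mu_f$ and on a bound $M$ on $B_G\|\nabla F(G(x^*))\|$, where $x^*$ is the minimizer. We introduce C-SLIDE, which always converges linearly in the number of inner values and outer gradients, at an accelerated rate. We then prove that its Jacobian count $\Psi$ is optimal up to an absolute constant. Its total number of queries is at most of order
\[
(N+\kappa^2)\log\frac\Delta\epsilon+\frac{M^2}{\mu_f\epsilon}.
\]
No component is assumed to be convex or monotone, and the outer gradients need not be bounded.

Table~\ref{tab} compares the bounds. C-SLIDE improves the orders listed there for values and outer gradients. When $M=0$ it also improves the total $N+\bar\kappa^{2.5}$ to $N+\kappa^2$ under weaker assumptions. If the Jacobians are Lipschitz, methods that exploit this can use fewer Jacobians than C-SLIDE. Our lower bound shows that such savings need an additional assumption.

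\begin{table}[t]
\centering
\caption{Orders of the query counts, with $\mathcal L=\log(\Delta/\epsilon)$ and $X=M^2/(\mu_f\epsilon)$. For earlier methods we show the bound on all queries together.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Method & Lipschitz $\partial G_j$ & Values and outer gradients & Jacobians\\\hline
C-SVRG \cite{lian}, VRSC-PG \cite{huo} & needed & \multicolumn{2}{c}{$(N+\bar\kappa^3)\mathcal L$}\\
C-SAGA \cite{csaga} & needed & \multicolumn{2}{c}{$(N+N^{2/3}\bar\kappa)\mathcal L$}\\
SoCK \cite{xu} & needed & \multicolumn{2}{c}{$(N+\bar\kappa^{2.5})\mathcal L$}\\
Full gradient \cite{goujaud}, restarted & no & \multicolumn{2}{c}{$N(\kappa\mathcal L+X)$}\\\hline
C-SLIDE & no & $(N+N^{3/4}\sqrt\kappa)\mathcal L$ & $\Psi\le\kappa^2\mathcal L+X$\\
Lower bound & no & -- & $\Psi$
\end{tabular}
\end{table}

Section 2 states the problem and Section 3 presents the method. Section 4 gives the upper bounds, Section 5 the lower bound, and Section 6 some open questions. Full proofs are in the Appendix.

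\section{Finite-Sum Compositional Optimization}

\subsection{Problem Formulation}
Given differentiable $G_j:\R^p\to\R^q$ and $F_i:\R^q\to\R$, we consider
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}f(x)=F(G(x)),\qquad G=\frac1m\sum_{j=1}^mG_j,\qquad F=\frac1n\sum_{i=1}^nF_i .
\end{equation}
As in \cite{hsieh,lian}, a query returns one \emph{inner value} $G_j(x)$, one \emph{Jacobian} $\partial G_j(x)$, or one \emph{outer gradient} $\nabla F_i(y)$. The algorithm chooses both the index and the point. Norms are Euclidean for vectors and spectral for matrices. We write
\[
u(x)=\nabla F(G(x)),\qquad\text{so that}\qquad\nabla f(x)=\partial G(x)^\top u(x).
\]
We call $u(x^*)$ the \emph{residual}. It need not vanish, although $\nabla f(x^*)$ does.

\subsection{Example: Policy Evaluation}
Let $G(x)$ be the vector of Bellman errors of a parametrized value function, averaged over observed transitions, and let $F_i(y)=y_i^2$. If the empirical Bellman equations have a solution in the model, the residual is zero. The same holds for any consistent system of averaged equations solved by least squares.

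\subsection{Example: Penalized Regression}
Take $m=p$, $G_j(x)=(x,\beta p|x_j|)$ and $F_i(z,t)=(b_i-\ip{a_i}{z})^2+t$. Then $f$ is the LASSO objective with penalty $\beta$. The residual is nonzero, and the inner maps are Lipschitz but have kinks. Remark~\ref{rem:nondiff} covers such maps.

\section{Compositional Sliding Method}

\subsection{Sliding and Averaged Query Points}
Lan's gradient sliding \cite{lan} minimizes the sum of a smooth and a nonsmooth convex function while querying the smooth one rarely. In \eqref{eq:prob} the two parts are multiplied: $u(x)$ is Lipschitz, while $\partial G(x)$ may change abruptly. We therefore take many Jacobian steps and update an estimate of $u$ only a limited number of times.

For this to work, the query points must move slowly. We take them to be running averages, as in \cite{cutkosky,nesterov}. Along this path we use recursive momentum estimators \cite{storm}, nested as in \cite{nested}. Levy \cite{levy} combined averaged query points with such estimators for smooth single-level problems. The outer loop is an accelerated proximal scheme in the manner of \cite{katx,ms}, and the use of an unbiased estimate in its momentum step follows \cite{asi}. Here one exact evaluation of $u$ at a random point of the path is enough to remove the bias.

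\subsection{The C-SLIDE Algorithm}

\subsubsection{Notations}
The method runs in epochs. An epoch starts at a point $y$ and visits $x_1=y,x_2,\dots,x_T$. Set
\[
\alpha_t=\frac{2t}{T(T+1)},\quad r=\Big\lceil\frac TN\Big\rceil,\quad a=\Big\lceil\frac NT\Big\rceil,\quad K=\Big\lceil\frac Tr\Big\rceil,\quad t_k=(k-1)r+1 .
\]
The weights $\alpha_t$ sum to one. The points $\bar x_k=x_{t_k}$, $1\le k\le K$, are called \emph{anchors}.

\subsubsection{Updates}
We keep estimates $V_k$ of $G(\bar x_k)$ and $Q_k$ of $u(\bar x_k)$, starting from $V_1=G(y)$ and $Q_1=u(y)$. For $k\ge2$, draw mini-batches $A_k$ from $\{1,\dots,m\}$ and $I_k$ from $\{1,\dots,n\}$, each consisting of $a$ independent uniform indices, and set
\begin{align}
kV_k&=(k-1)V_{k-1}+V_1+\frac1a\sum_{j\in A_k}\big[kG_j(\bar x_k)-(k-1)G_j(\bar x_{k-1})-G_j(y)\big],\label{eq:V}\\
kQ_k&=(k-1)Q_{k-1}+Q_1+\frac1a\sum_{i\in I_k}\big[k\nabla F_i(V_k)-(k-1)\nabla F_i(V_{k-1})-\nabla F_i(V_1)\big].\label{eq:Q}
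\end{align}
Each epoch uses one of two modes. In \emph{sampled mode}, $J_t=\partial G_{j_t}(x_t)$ for a fresh uniform index $j_t$. In \emph{full mode}, $J_t=\partial G(x_t)$. Algorithm~\ref{alg} lists all the steps.

\begin{algorithm}[t]
\caption{C-SLIDE}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde x^0=v^0$; parameters $\mu_f,\theta,\lambda$; a length $T_s$ and a mode for each epoch $s$
\For{$s=0,1,2,\dots$}
\State $T=T_s$, \ $y=(\tilde x^s+\theta v^s)/(1+\theta)$, \ $x_0=y$, \ $d_1=0$
\State $V_1=G(y)$, \ $Q_1=\nabla F(V_1)$ \Comment{$N$ queries}
\For{$t=1$ to $T$}
\State $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}(y+d_t)$, \ $k=\lceil t/r\rceil$
\If{$t=t_k$ and $k\ge2$}
\State compute $V_k$ and $Q_k$ by \eqref{eq:V} and \eqref{eq:Q} \Comment{$6a$ queries}
\EndIf
\State $u_t=Q_k$, \ $g_t=J_t^\top u_t$ \Comment{$1$ or $m$ Jacobians}
\State $d_{t+1}=(1-1/T)d_t-(\alpha_t/\lambda)g_t$
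\EndFor
\State draw $\tau\in\{1,\dots,T\}$ and $j\in\{1,\dots,m\}$ uniformly and independently
\State compute $u(x_\tau)$ exactly \Comment{$N$ queries}
\State $\hat g=\sum_{t}\alpha_tg_t+T\alpha_\tau\,\partial G_j(x_\tau)^\top(u(x_\tau)-u_\tau)$ \Comment{$1$ Jacobian}
\State $\tilde x^{s+1}=x_T$, \ $v^{s+1}=(1-\theta)v^s+\theta y-(4\theta/\mu_f)\hat g$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Oracle Query Complexity of C-SLIDE}\label{sec:cost}
If $T\le N$, then $K=T$ and $aK\le2N$. If $T>N$, then $a=1$ and $K\le N$. An epoch therefore uses at most $2N+6aK\le14N$ inner values and outer gradients, however large $T$ is. It uses $T+1$ Jacobians in sampled mode and $mT+1$ in full mode. Unlike C-SAG, the method stores no table of components.

\section{Convergence Analysis of C-SLIDE}
We work under the assumptions of \cite{hsieh}.
\begin{itemize}
\item[(a)] \textbf{Strong convexity.} $f(x')\ge f(x)+\ip{\nabla f(x)}{x'-x}+\frac{\mu_f}2\|x'-x\|^2$ for all $x,x'$.
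\item[(b)] \textbf{Bounded inner Jacobians.} $\|\partial G_j(x)\|\le B_G$ for all $j$ and $x$.
\item[(c)] \textbf{Lipschitz outer gradients.} $\|\nabla F_i(y)-\nabla F_i(y')\|\le L_F\|y-y'\|$ for all $i,y,y'$.
\end{itemize}
Put $f^*=f(x^*)$, $L=B_G^2L_F$ and $\kappa=L/\mu_f$. Lemma~\ref{lem:growth} shows that $\kappa\ge1$. Let $\Delta>0$ and $M\ge0$ be known numbers with
\begin{equation}\label{eq:DM}
f(\tilde x^0)-f^*\le\Delta,\qquad B_G\|u(x^*)\|\le M .
\end{equation}
Such numbers can always be computed. For instance, any $\Delta\ge\|\nabla f(\tilde x^0)\|^2/(2\mu_f)$ and $M=B_G\|u(\tilde x^0)\|+L\sqrt{2\Delta/\mu_f}$ will do.

\begin{theorem}[Convergence of C-SLIDE]\label{thm:up}
Assume \textnormal{(a)--(c)} and \eqref{eq:DM}. Choose
\[
\theta=\min\Big\{\frac18,\frac{N^{1/4}}{160\sqrt\kappa}\Big\},\qquad\lambda=\frac{\mu_f}{20\theta^2},
\]
and let $P_s=f(\tilde x^s)-f^*+\frac{\mu_f}8\|v^s-x^*\|^2$. Put $\nu_s=\kappa^2$ if epoch $s$ is in sampled mode and $\nu_s=\kappa$ if it is in full mode. If $T_s\ge640\,\theta\nu_s$, then
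\[
\E P_{s+1}\le(1-\theta)\,\E P_s+\frac{160\,\theta^2M^2}{\mu_fT_s}.
\]
\end{theorem}

The proof, given in the Appendix, has three steps. We bound the motion of the query points by the displacements $d_t$. We then bound the error of the estimates $u_t$ by the same quantity. Finally, the damping in the update of $d_t$ absorbs this error together with the second moment of $\hat g$.

To state the resulting complexity, define
\begin{equation}\label{eq:psi}
\psi(t)=\min\Big\{\kappa^2+\frac{M^2}{\mu_ft},\ m\Big(\kappa+\frac{M^2}{\mu_ft}\Big)\Big\},\qquad\Psi=\int_\epsilon^\Delta\psi(t)\,\frac{dt}t .
\end{equation}
The function $\psi$ is nonincreasing, and $\psi(t/b)\le b\,\psi(t)$ for $b\ge1$.

\begin{corollary}[Convergence rate of C-SLIDE]\label{cor:up}
In the setting of Theorem~\ref{thm:up}, let $\Delta_s=(1-\theta/2)^s\Delta$ and $X_s=M^2/(\mu_f\Delta_s)$. Use sampled mode if $\kappa^2+X_s\le m(\kappa+X_s)$ and full mode otherwise, and take $T_s=\lceil640\,\theta(\nu_s+X_s)\rceil$. Then
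\[
\frac{\mu_f}2\E\|\tilde x^s-x^*\|^2\le\E f(\tilde x^s)-f^*\le2(1-\theta/2)^s\Delta .
\]
For $0<\epsilon\le\Delta/2$, the right side falls to $\epsilon$ after
\[
O\Big(\big(N+N^{3/4}\sqrt\kappa\big)\log\frac\Delta\epsilon\Big)\ \text{inner values and outer gradients, and}\ O(\Psi)\ \text{Jacobians}.
\]
The counts are deterministic and the implied constants are absolute.
\end{corollary}

The total stated in the Introduction follows from $N^{3/4}\sqrt\kappa\le N+\kappa^2$. The first count has the order that Katyusha~X \cite{katx} attains for ordinary smooth sums of nonconvex terms. For those sums, Zhou and Gu \cite{zhougu} prove a corresponding lower bound for linear-span methods under mean-square smoothness.

\begin{remark}\label{rem:nondiff}
The upper bounds do not need the inner maps to be differentiable. Their proofs use only that each $G_j$ is $B_G$-Lipschitz, that the matrices $\partial G_j(x)$ returned by the oracle have norm at most $B_G$, and that $\partial G(x)^\top u(x)$ is a subgradient of $f$ at $x$.
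\end{remark}

\begin{remark}\label{rem:csag}
Theorem 1 of \cite{hsieh} states that $K$ steps of C-SAG with step size $\alpha$ contract the averaged squared distance to $x^*$ by an explicit ratio $\gamma_1/\gamma_2$. Its proof subtracts $u(x^*)$ inside norms, which presumes a zero residual. Without that condition the statement fails. Take $m=n=1$, $F(y)=y_1^2/2+y_2$ and $G(x)=(x,h(x))$, where $h$ is smooth, even, convex, and equal to $|x|$ for $|x|\ge\alpha/4$. C-SAG is then gradient descent, and it cycles between $\pm\alpha/(2-\alpha)$. Yet for $\alpha<1/108$ the ratio $\gamma_1/\gamma_2=1/(K(\alpha-108\alpha^2))$ is positive and tends to zero as $K\to\infty$. Also, since $\kappa\ge1$, the step size bound $\alpha_2$ in Corollary 1 of \cite{hsieh} is negative for every $n\ge2$. We use no result of that paper.
\end{remark}

\section{Optimality of C-SLIDE}
The lower bound allows arbitrary randomized algorithms, with no span condition and no restriction on the query points.

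\begin{theorem}[Lower bound]\label{thm:low}
There are absolute constants $c_1,\kappa_0>0$ with the following property. Let $m,n\ge1$, $M\ge0$ and $\mu_f,B_G,L_F,\Delta>0$ be given, with $\kappa\ge\kappa_0$. Let $0<\epsilon\le10^{-4}\Delta$, and let $\bar Q$ be any positive integer. Then there are dimensions $p,q$ such that the following holds. For every randomized algorithm that makes at most $\bar Q$ queries, of which at most $c_1\Psi$ are Jacobian queries, there is an instance of \eqref{eq:prob} on which its output $\hat x$ satisfies
\[
\E f(\hat x)-f^*\ge\frac{\mu_f}2\E\|\hat x-x^*\|^2>\epsilon .
\]
The instance has $C^\infty$ components and satisfies \textnormal{(a)--(c)} and \eqref{eq:DM} with $\tilde x^0=0$.
\end{theorem}

The proof is in the Appendix. It uses three classical devices: a maximum of affine functions that discloses one direction per query \cite{ny}, separate blocks of variables for different components \cite{agarwal}, and random hidden directions \cite{ws}. For a single convex function with a quadratic upper bound, a lower bound of order $1/\epsilon$ is given in \cite{goujaud}. Our construction must in addition work at all distances from $x^*$ at once, with globally Lipschitz inner maps. We achieve this by splitting the objective among the components through very small perturbations, and then factoring it through a bilinear outer function.

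\begin{corollary}[Optimal complexity]\label{cor:opt}
Let $\kappa\ge\kappa_0$ and $\epsilon\le10^{-4}\Delta$. Among algorithms whose query budgets do not depend on the dimension, the optimal number of Jacobian queries under \textnormal{(a)--(c)} and \eqref{eq:DM} is $\Theta(\Psi)$. For $M=0$ this is $\Theta(\kappa\min\{\kappa,m\}\log(\Delta/\epsilon))$. If $\min\{m,\kappa\}\ge\sqrt N$, the optimal total number of queries is also $\Theta(\Psi)$.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:up} and Theorem~\ref{thm:low}. In the last case, $\psi\ge\kappa\sqrt N\ge N^{3/4}\sqrt\kappa\ge N$, so the Jacobian count dominates.\qed
\end{proof}

Thus $\psi(t)$ is the cost in Jacobians of halving an error of size $t$. Suppose $m<\kappa$ and put $X=M^2/(\mu_ft)$. As $t$ decreases, this cost has order $m\kappa$, then $mX$, then $\kappa^2$, and finally $X$. The transitions are at $X=\kappa$, $X=\kappa^2/m$ and $X=\kappa^2$.

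\section{Summary and Discussion}
Strong convexity, bounded inner Jacobians and Lipschitz outer gradients suffice for accelerated linear convergence in inner values and outer gradients. The number of Jacobians needed is $\Theta(\Psi)$, which is logarithmic in $1/\epsilon$ exactly when $M=0$. One algorithm attains both bounds.

Three questions remain. We have not determined the total complexity for all accuracies when $\min\{m,\kappa\}<\sqrt N$. Our hard instances have a nonconvex outer function, and convex outer functions may need fewer Jacobians. Finally, the schedule in Corollary~\ref{cor:up} uses a bound on the residual, and it would be useful to adapt to its true size.

\newpage
\section*{Appendix}

\subsection*{Preliminaries}
We abbreviate $\mu=\mu_f$. By (b), each $G_j$ is $B_G$-Lipschitz. With (c) this gives
\begin{equation}\label{eq:ulip}
B_G\|u(x)-u(x')\|\le L\|x-x'\| .
\end{equation}
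Let $D(x)=f^*-f(x)-\ip{\nabla f(x)}{x^*-x}$. By (a), $D(x)\ge\frac\mu2\|x-x^*\|^2$. For a finite sequence $z$ of vectors or numbers we write $|z|=(\sum_k\|z_k\|^2)^{1/2}$. We will use Hardy's inequality, $\sum_k\|\frac1k\sum_{l\le k}z_l\|^2\le4|z|^2$.

The second bound below adapts an inequality of \cite{goujaud} to a nonzero residual.

\begin{lemma}\label{lem:growth}
We have $\kappa\ge1$, and for every $x$,
\[
B_G^2\|u(x)\|^2\le2M^2+4\mu\kappa^2D(x),\qquad\|\nabla f(x)\|^2\le2M^2+4\mu\kappa D(x).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ulip}, $B_G\|u(x)\|\le M+L\|x-x^*\|$, which gives the first bound. Smoothness of $F$ and Lipschitz continuity of $G$ give
\begin{equation}\label{eq:upper}
f(w)-f^*\le M\|w-x^*\|+\tfrac L2\|w-x^*\|^2\qquad\text{for all }w.
\end{equation}
Comparing with (a) as $\|w\|\to\infty$ shows that $\kappa\ge1$. For the second bound, let $g=\nabla f(x)$. We may assume $\|g\|>M$. Put $b=(\|g\|-M)/L$ and $w=x^*+bg/\|g\|$. Convexity gives $f(w)\ge f^*-D(x)+b\|g\|$. With \eqref{eq:upper} this yields $(\|g\|-M)^2\le2LD(x)$, and the bound follows.\qed
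\end{proof}

\subsection*{Proof of Convergence of C-SLIDE}
Fix an epoch, condition on its starting points $\tilde x,v$, and drop the index $s$. Every random variable below takes finitely many values. The parameters satisfy
\begin{equation}\label{eq:par}
\lambda\ge\frac{1280L}{\sqrt N},\qquad T\ge640\,\theta\kappa\ge4,\qquad\alpha_t\le\frac{2t}{T^2}\le\frac2T .
\end{equation}
Write $h_t=x_t-y$, $e_t=B_G\|u_t-u(x_t)\|$ and $|d|^2=\sum_{t=1}^T\|d_t\|^2$, and put
\[
W=\E\Big[\|d_{T+1}\|^2+\frac{|d|^2}T\Big],\qquad\mathcal E=T\sum_{t=1}^T\alpha_t^2\,\E e_t^2,\qquad\mathcal D=\sum_{t=1}^T\alpha_t\,\E D(x_t).
\]

\begin{lemma}[Motion of the query points]\label{lem:path}
Define
\[
\omega_k=\|h_{t_k}\|+\frac1r\sum_{t_k<l\le\min\{t_{k+1},T\}}\|d_l\|\quad(1\le k\le K),
\]
and $\delta_k=(k-1)\|\bar x_k-\bar x_{k-1}\|+\|\bar x_k-y\|$ for $2\le k\le K$. Then
\[
|h|^2\le2|d|^2,\qquad|\omega|\le3|d|/\sqrt r,\qquad|\delta|\le8|d|/\sqrt r,
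\]
and $t\|x_t-\bar x_k\|\le2r\omega_k$ whenever $t_k\le t\le\min\{t_{k+1},T\}$.
\end{lemma}
\begin{proof}
The update of $x_t$ gives $h_t=\sum_{l\le t}\frac{2l}{t(t+1)}d_l$, a convex combination. Hence
\[
\|h_t\|^2\le\sum_{l\le t}\frac{2l}{t(t+1)}\|d_l\|^2 .
\]
Since $\sum_{t\ge l}\frac1{t(t+1)}=\frac1l$, summing over $t$ proves the first bound. For $k\ge2$ we have $t_{k+1}\le2t_k$, so $\frac1{t_k(t_k+1)}\le\frac2r(\frac1{t_k}-\frac1{t_{k+1}})$. Summing over the anchors only, and using $h_1=0$, gives $\sum_k\|h_{t_k}\|^2\le4|d|^2/r$. The bound on $|\omega|$ follows from this and the Cauchy--Schwarz inequality.

For $t$ in the stated range,
\[
h_t-h_{t_k}=\frac2{t(t+1)}\sum_{t_k<l\le t}l\,(d_l-h_{t_k}),
\]
so $t\|x_t-\bar x_k\|\le2r\omega_k$. Apply this at anchor $k-1$ with $t=t_k\ge(k-1)r$. It gives $\delta_k\le2\omega_{k-1}+\|h_{t_k}\|$, and the bound on $|\delta|$ follows.\qed
\end{proof}

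\begin{lemma}[Error of the estimates]\label{lem:track}
$\mathcal E\le\lambda^2W/64$.
\end{lemma}
\begin{proof}
Let $\zeta_k$ be the mini-batch average in \eqref{eq:V}, with $\zeta_1=0$. Each of its summands has norm at most $B_G\delta_k$. Given everything drawn before $A_k$, its mean is $kG(\bar x_k)-(k-1)G(\bar x_{k-1})-V_1$. Thus $k(V_k-G(\bar x_k))$ is a martingale that starts at zero, and its increments are the centered $\zeta_k$. Consequently
\begin{equation}\label{eq:Verr}
k^2\,\E\|V_k-G(\bar x_k)\|^2\le B_G^2\,\E|\delta|^2/a .
\end{equation}
Put $\delta'_k=(k-1)\|V_k-V_{k-1}\|+\|V_k-V_1\|$. Since $I_k$ is drawn independently of $V_k$ and the past, the same argument applied to \eqref{eq:Q} gives
\begin{equation}\label{eq:Qerr}
k^2\,\E\|Q_k-\nabla F(V_k)\|^2\le L_F^2\,\E|\delta'|^2/a .
\end{equation}
From \eqref{eq:V}, $V_k-V_1=\frac1k\sum_{l\le k}\zeta_l$ and $(k-1)(V_k-V_{k-1})=\zeta_k-(V_k-V_1)$. Hence $\delta_k'\le\|\zeta_k\|+2\|V_k-V_1\|$, and Hardy's inequality gives $|\delta'|\le5|\zeta|\le5B_G|\delta|$. Combining this with \eqref{eq:Verr}, \eqref{eq:Qerr}, Lemma~\ref{lem:path} and $\E|d|^2\le TW$, we obtain
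\[
kB_G\big(\E\|Q_k-u(\bar x_k)\|^2\big)^{1/2}\le6L\big(\E|\delta|^2/a\big)^{1/2}\le48L\sqrt{TW/(ar)} .
\]
For $k=\lceil t/r\rceil$ we have $t\le kr$. So \eqref{eq:ulip} and Lemma~\ref{lem:path} give
\[
t\,e_t\le rkB_G\|Q_k-u(\bar x_k)\|+2rL\,\omega_k\mathbf 1_{r>1}.
\]
The indicator appears because $x_t=\bar x_k$ when $r=1$. Each $k$ corresponds to at most $r$ values of $t$. Minkowski's inequality therefore gives
\[
\Big(\sum_tt^2\,\E e_t^2\Big)^{1/2}\le L\sqrt{TW}\,\big(48\sqrt{rT/a}+6r\mathbf 1_{r>1}\big).
\]
If $T\le N$, then $r=1$ and $aT\ge N$. If $T>N$, then $a=1$ and $r\le2T/N$. In both cases \eqref{eq:par} gives
\[
\sqrt{\mathcal E}\le L\sqrt W\Big(96\sqrt{\frac r{aT}}+\frac{12r}T\mathbf 1_{r>1}\Big)\le160L\sqrt{\frac WN}\le\frac\lambda8\sqrt W .
\]
This proves the lemma.\qed
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
We have $\E\hat g=\E\sum_t\alpha_t\nabla f(x_t)$, $\ \E\|\hat g\|^2\le\frac52\lambda^2W$, and
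\begin{equation}\label{eq:damp}
\E\sum_t\alpha_t\ip{\nabla f(x_t)}{d_t}\le-\frac\lambda3W+\frac{8M^2+16\mu\nu\mathcal D}{\lambda T}.
\end{equation}
\end{lemma}
\begin{proof}
Given everything drawn before $J_t$, the mean of $g_t$ is $\partial G(x_t)^\top u_t$. Given the whole inner loop, the correction term in $\hat g$ has mean $\sum_t\alpha_t\partial G(x_t)^\top(u(x_t)-u_t)$. Adding the expectations proves the first claim.

The update of $d_t$ reads $\alpha_tg_t=\lambda(d_t-d_{t+1})-\frac\lambda Td_t$. Hence $\sum_t\alpha_tg_t=-\lambda(d_{T+1}+\frac1T\sum_td_t)$, which has second moment at most $2\lambda^2W$. The correction term has second moment at most $\mathcal E$. By Lemma~\ref{lem:track}, $\E\|\hat g\|^2\le(\sqrt2+\frac18)^2\lambda^2W\le\frac52\lambda^2W$.

The same update, with $T\ge2$, gives
\begin{align*}
\alpha_t\ip{g_t}{d_t}&=\frac\lambda2\big(\|d_t\|^2-\|d_{t+1}\|^2+\|d_{t+1}-d_t\|^2\big)-\frac\lambda T\|d_t\|^2\\
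&\le\frac\lambda2\big(\|d_t\|^2-\|d_{t+1}\|^2\big)-\frac\lambda{2T}\|d_t\|^2+\frac{\alpha_t^2}\lambda\|g_t\|^2 .
\end{align*}
Use the first bound of Lemma~\ref{lem:growth} in sampled mode and the second in full mode. In either mode,
\[
\|g_t\|^2\le2\|J_t^\top u(x_t)\|^2+2e_t^2\le4M^2+8\mu\nu D(x_t)+2e_t^2 .
\]
Summing over $t$ and using $\alpha_t\le2/T$, we get
\[
\E\sum_t\alpha_t\ip{g_t}{d_t}\le-\frac\lambda2W+\frac{8M^2+16\mu\nu\mathcal D+2\mathcal E}{\lambda T}.
\]
Since $d_t$ is determined before $J_t$ is drawn,
\[
\E\sum_t\alpha_t\ip{\nabla f(x_t)-g_t}{d_t}\le\E\sum_t\alpha_te_t\|d_t\|\le\sqrt{\mathcal EW}\le\frac\lambda8W .
\]
Finally, $2\mathcal E/(\lambda T)\le\lambda W/64$ and $\frac12-\frac18-\frac1{64}\ge\frac13$. This proves \eqref{eq:damp}.\qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:up}.}
The update of $x_t$ gives $\frac{t(t-1)}2(x_t-x_{t-1})=t(y+d_t-x_t)$. By convexity,
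\[
\tfrac{t(t+1)}2f(x_t)-\tfrac{t(t-1)}2f(x_{t-1})\le t\big[f(x_t)+\ip{\nabla f(x_t)}{y+d_t-x_t}\big].
\]
Summing over $t$ yields
\begin{equation}\label{eq:any}
f(x_T)\le\sum_t\alpha_t\big[f(x_t)+\ip{\nabla f(x_t)}{y-x_t}\big]+\sum_t\alpha_t\ip{\nabla f(x_t)}{d_t}.
\end{equation}
Let $w=(1-\theta)v+\theta y$. The definition of $y$ gives $y=(1-\theta)\tilde x+\theta w$. So the bracket in \eqref{eq:any} is at most
\[
(1-\theta)f(\tilde x)+\theta\big(f^*-D(x_t)\big)+\theta\ip{\nabla f(x_t)}{w-x^*}.
\]
Take expectations and apply Lemma~\ref{lem:epoch}. Since $16\mu\nu/(\lambda T)=320\,\theta^2\nu/T\le\theta/2$,
\begin{equation}\label{eq:fpart}
\E f(x_T)-f^*\le(1-\theta)(f(\tilde x)-f^*)+\theta\ip{\E\hat g}{w-x^*}-\frac\theta2\mathcal D-\frac\lambda3W+\frac{8M^2}{\lambda T}.
\end{equation}
The next momentum point is $v^+=w-(4\theta/\mu)\hat g$, and $(2\theta^2/\mu)\E\|\hat g\|^2\le\lambda W/4$. Expanding the square and using convexity of the squared norm,
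\begin{equation}\label{eq:vpart}
\frac\mu8\E\|v^+-x^*\|^2\le(1-\theta)\frac\mu8\|v-x^*\|^2+\frac{\theta\mu}8\|y-x^*\|^2-\theta\ip{\E\hat g}{w-x^*}+\frac\lambda4W .
\end{equation}
By Lemma~\ref{lem:path} and $\theta\mu=20\theta^3\lambda\le\lambda/12$,
\[
\frac{\theta\mu}8\|y-x^*\|^2\le\frac{\theta\mu}4\,\E\sum_t\alpha_t\big(\|x_t-x^*\|^2+\|h_t\|^2\big)\le\frac\theta2\mathcal D+\theta\mu W\le\frac\theta2\mathcal D+\frac\lambda{12}W .
\]
Insert this in \eqref{eq:vpart} and add \eqref{eq:fpart}. The terms in $\hat g$, $\mathcal D$ and $W$ cancel, and $8M^2/(\lambda T)=160\,\theta^2M^2/(\mu T)$. Averaging over $\tilde x$ and $v$ proves the theorem.\qed

\subsubsection*{Proof of Corollary~\ref{cor:up}.}
Strong convexity gives $P_0\le\frac54\Delta$. If $\E P_s\le2\Delta_s$, then Theorem~\ref{thm:up} and $T_s\ge640\,\theta X_s$ give
\[
\E P_{s+1}\le2(1-\theta)\Delta_s+\theta\Delta_s/4\le2\Delta_{s+1}.
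\]
This proves the rate. Let $S$ be the first index with $2\Delta_S\le\epsilon$. Then $S=O(\theta^{-1}\log(\Delta/\epsilon))$ and $\Delta_S\ge\epsilon/4$. By Section~\ref{sec:cost}, the method uses at most $14NS$ values and outer gradients.

Since $640\,\theta\kappa\ge4$, epoch $s$ uses at most $960\,\theta\psi(\Delta_s)$ Jacobians. As $\psi$ is nonincreasing and $\ln(\Delta_s/\Delta_{s+1})\ge\theta/2$,
\[
\sum_{s<S}\theta\psi(\Delta_s)\le2\int_{\epsilon/4}^\Delta\psi(t)\frac{dt}t\le14\Psi .
\]
The last step compares $[\epsilon/4,\epsilon/2]$ and $[\epsilon/2,\epsilon]$ with $[\epsilon,2\epsilon]$, using $\psi(t/b)\le b\psi(t)$.\qed

\subsection*{Proof of the Lower Bound}
The notation introduced in this part is independent of that used for the algorithm.

It suffices to treat $\mu_f=L_F=1$ and $B_G=\sqrt\kappa$. Indeed, let $(F^0,G^0_j)$ be such an instance for the values $M/\mu_f$, $\Delta/\mu_f$ and $\epsilon/\mu_f$, and put $b=B_G/\sqrt\kappa$. Then $G_j=bG_j^0$ and $F=\mu_fF^0(\cdot/b)$ have the required parameters, and $\Psi$ is unchanged. We fix
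\[
c=10^{-12},\qquad\kappa_0=2/c,\qquad\ell=\min\{m,\lceil\kappa\rceil\}.
\]
Replacing $m$ by $\ell$ in \eqref{eq:psi} does not change $\psi$. In particular $\psi/\ell\ge\kappa/2\ge1/c$.

\subsubsection*{Stages and hidden vectors.}
Let $R_s=10^{-s}\sqrt\Delta$, and let $S\ge1$ be the largest integer with $R_S^2\ge100\epsilon$. For $1\le s\le S$ put $T_s=\lfloor c\psi(R_s^2)/\ell\rfloor\ge1$. Then
\begin{equation}\label{eq:Ts}
T_s\le c(\kappa+M^2/R_s^2),\qquad\tfrac c2\psi(R_s^2)\le\ell T_s\le c(\kappa^2+M^2/R_s^2).
\end{equation}
Let $K=\sum_sT_s$. Since $R_{S+2}^2<\epsilon$, we have $\Psi\le\ln(100)\sum_{s=1}^{S+2}\psi(R_s^2)$. The last two terms of this sum are at most $10^2\psi(R_S^2)$ and $10^4\psi(R_S^2)$. Hence, for a small absolute constant $c_1$,
\begin{equation}\label{eq:count}
c_1\Psi<\ell K/2 .
\end{equation}

Divide $\{1,\dots,K\}$ into consecutive \emph{stages} of lengths $T_1,\dots,T_S$, and let $s(k)$ be the stage of $k$. With $s=s(k)$, define
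\[
w_k=\frac{R_s}{\sqrt{\ell T_s}},\qquad r_k^2=\sum_{l\ge k}w_l^2,\qquad\Lambda_k=\frac{2r_k^2}{w_k},
\]
and put $r_{K+1}=0$. Since $w_k^2\le r_k^2\le\frac{100}{99}R_s^2/\ell\le2T_sw_k^2$,
\begin{equation}\label{eq:Lam}
2r_k\le\Lambda_k\le4T_sw_k=4R_s\sqrt{T_s/\ell}.
\end{equation}

The variable is $x=(x_1,\dots,x_\ell)$. Each \emph{block} $x_i$ consists of $K$ cells of dimension $d$, so $p=\ell Kd$. For each $(i,k)$, let $v_{ik}$ be a unit vector supported on cell $k$ of block $i$. These \emph{hidden vectors} are orthonormal. Put $\xi_{ik}=\ip{v_{ik}}x$, $\xi_i=(\xi_{ik})_k$, and
\[
b_s=\sum_{i}\sum_{k:\,s(k)=s}w_kv_{ik},\qquad\bar b_s=b_1+\dots+b_s,\qquad x^*=\bar b_S,\qquad\varrho(x)=\kappa\|x-x^*\|+M .
\]
Then $\|b_s\|=R_s$, $\|x^*-\bar b_s\|\le R_s/9$ and $\|x_i^*\|=r_1$.

\subsubsection*{The objective.}
Let $\varsigma=\frac18\min_kw_k^2$. We use the standard regularized maximum
\[
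\rmax(t_0,\dots,t_{K+1})=\E\max_k(t_k+\varsigma U_k),
\]
where the $U_k$ are independent with an even $C^\infty$ density supported in $[-1,1]$. It is $C^\infty$, convex, nondecreasing in each argument, and at most $\max_kt_k+\varsigma$. Its partial derivatives $\pi_k$ form a probability vector. Call argument $k$ \emph{active} if $t_k\ge\max_lt_l-2\varsigma$. Locally, $\rmax$ does not depend on the inactive arguments. If only one argument is active, $\rmax$ equals that argument.

For $z\in\R^{Kd}$ and $\xi\in\R^K$, define
\begin{align*}
h_0&=\tfrac12\|z\|^2-4r_1^2,\\
h_k&=\sum_{l<k}\big(\tfrac12w_l^2-w_l\xi_l\big)+r_k^2-\Lambda_k\xi_k\qquad(1\le k\le K),\\
h_{K+1}&=\sum_{l\le K}\big(\tfrac12w_l^2-w_l\xi_l\big),
\end{align*}
and set
\[
H(z,\xi)=\tfrac12\|z\|^2+\rmax(h_0,\dots,h_{K+1}),\qquad f(x)=\sum_{i=1}^\ell H(x_i,\xi_i).
\]

\begin{lemma}\label{lem:obj}
The function $f$ is $C^\infty$ and $1$-strongly convex, and it equals $\frac12\|x-x^*\|^2$ near $x^*$. Moreover, $f(0)\le\Delta$ and $\|\nabla f\|\le66\sqrt c\,\varrho$.
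\end{lemma}
\begin{proof}
Smoothness and strong convexity follow from the properties of $\rmax$. Fix a block $i$ and evaluate the pieces at $(x_i,\xi_i)$. Then $\frac12\|x_i\|^2+h_{K+1}=\frac12\|x_i-x_i^*\|^2$.

For $1\le k\le K$, the affine function $h_k-h_{K+1}$ equals $-r_k^2/2$ at $x_i^*$. Its gradient has squared norm $\Lambda_k^2-3r_k^2\le\Lambda_k^2$. Since $2\varsigma\le r_k^2/4$, piece $k$ can be active only if
\begin{equation}\label{eq:active}
\|x_i-x_i^*\|\ge r_k^2/(4\Lambda_k)=w_k/8 .
\end{equation}
If $\|x_i\|\le2r_1$, then $h_0-h_{K+1}\le-r_1^2/2$. So piece $0$ can be active only if $\|x_i\|>2r_1$. Hence only piece $K+1$ is active near $x_i^*$, which proves the formula near $x^*$. At the origin all pieces are at most $r_1^2$, so $f(0)\le\ell(r_1^2+\varsigma)\le2R_1^2\le\Delta$.

The gradient of $f$ in block $i$ is a convex combination of the gradients of $\frac12\|x_i\|^2+h_k$ over the active $k$. For $k=0$ this gradient has norm $2\|x_i\|\le4\|x_i-x_i^*\|$. For $k=K+1$ it has norm $\|x_i-x_i^*\|$. For the other $k$ its norm is at most $\|x_i-x_i^*\|+\Lambda_k$, and we bound $\Lambda_k$ in two cases, with $s=s(k)$.
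\begin{itemize}
\item If $T_s\le2c\kappa$, then \eqref{eq:Lam} and \eqref{eq:active} give $\Lambda_k\le64c\kappa\|x_i-x_i^*\|$.
\item Otherwise \eqref{eq:Ts} gives $T_s\le2cM^2/R_s^2$, and \eqref{eq:Lam} gives $\Lambda_k\le6M\sqrt{c/\ell}$.
\end{itemize}
Taking the Euclidean norm over the blocks,
\[
\|\nabla f(x)\|\le(4+64c\kappa)\|x-x^*\|+6\sqrt c\,M\le66\sqrt c\,\varrho(x),
\]
because $4\le2c\kappa$.\qed
\end{proof}

\subsubsection*{Splitting the objective.}
Fix a $C^\infty$ function $\Gamma:\R\to[0,1]$ with $\Gamma=1$ on $(-\infty,\frac14]$, $\Gamma=0$ on $[\frac12,\infty)$ and $|\Gamma'|\le5$. Define the \emph{gates} $\gamma_s(x)=\Gamma(\|x-\bar b_s\|/R_s)$. Since $\frac14-\frac19>\frac18$,
\begin{equation}\label{eq:gate}
\gamma_s(x)<1\quad\Longrightarrow\quad\|x-x^*\|\ge R_s/8 .
\end{equation}
For $s'>s$, the support of $\gamma_{s'}$ lies within distance $R_s/9+R_s/20<R_s/4$ of $\bar b_s$. So at each point at most one gate has a nonzero gradient.

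Fix a $C^\infty$ function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, $|\sigma|\le2$ and $0\le\sigma'\le1$. For $0<\eta\le1$, put
\[
\tilde\xi_{ik}=\xi_{ik}-\big(1-\gamma_{s(k)}(x)\big)\,\eta\,\sigma(\xi_{ik}/\eta),\qquad E_i(x)=H(x_i,\xi_i)-H(x_i,\tilde\xi_i).
\]
Thus a coordinate smaller than $\eta$ is erased where the gate of its stage is zero.

Choose $\bar R\ge2R_1$ so large that only $h_0$ is active whenever $\|z\|\ge\bar R$ and $\|\xi\|\le\|z\|+2\sqrt K$. This is possible because the other pieces are affine in $\xi$. The number $\bar R$ does not depend on $\eta$ or $d$. Below, the constants in $O(\eta)$ and the meaning of ``small $\eta$'' do not depend on $x$, on $d$ or on the hidden vectors.

Assign each $j\in\{1,\dots,m\}$ to a block $i(j)$, so that block $i$ receives $m_i\ge\lfloor m/\ell\rfloor\ge m/(2\ell)$ indices. Define
\begin{equation}\label{eq:fj}
f_j=f-\sum_{i}E_i+\frac m{m_{i(j)}}E_{i(j)}=\sum_iH(x_i,\tilde\xi_i)+\frac m{m_{i(j)}}E_{i(j)} .
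\end{equation}
Then $\frac1m\sum_jf_j=f$.

\begin{lemma}\label{lem:split}
For small $\eta$, every $f_j$ equals $\frac12\|x-x^*\|^2$ near $x^*$, and
\[
\|\nabla f_j\|\le216\sqrt c\,\varrho,\qquad|f_j|\le216\sqrt c\,\varrho^2/\kappa .
\]
\end{lemma}
\begin{proof}
The function $E_i$ vanishes where $\|x_i\|>\bar R$. By \eqref{eq:gate}, it also vanishes where $\|x-x^*\|<R_S/8$, which gives the first claim. Consider any other point, so that $\varrho(x)\ge R_S/8$. We have $|\tilde\xi_{ik}-\xi_{ik}|\le2\eta$, and $H$ is a fixed smooth function of $(\|z\|^2,\xi)$, here evaluated on a bounded set. The chain rule gives
\[
\nabla E_i=\sum_k(1-\gamma_{s(k)})\,\sigma'(\xi_{ik}/\eta)\,\frac{\partial H}{\partial\xi_k}(x_i,\tilde\xi_i)\,v_{ik}+O(\eta).
\]
Only indices in $\mathcal K=\{k:\gamma_{s(k)}(x)<1\}$ contribute to the sum, and $|\partial H/\partial\xi_k|\le w_k+\pi_k\Lambda_k$. If $\mathcal K$ is not empty, \eqref{eq:Lam} shows that the sum has norm at most
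\[
r_{\min\mathcal K}+\max_{k\in\mathcal K}\Lambda_k\le\tfrac32\max_{k\in\mathcal K}\Lambda_k .
\]
For $k\in\mathcal K$ and $s=s(k)$, inequalities \eqref{eq:Lam}, \eqref{eq:Ts} and \eqref{eq:gate} give
\[
\ell\Lambda_k\le4R_s\sqrt{\ell T_s}\le4\sqrt c\,(\kappa R_s+M)\le32\sqrt c\,\varrho(x).
\]
So for small $\eta$ we have $\ell\|\nabla E_i\|\le50\sqrt c\,\varrho$ everywhere. By \eqref{eq:fj} and Lemma~\ref{lem:obj}, $\|\nabla f_j\|\le(66+50+100)\sqrt c\,\varrho$. Integrating along the segment from $x^*$, whose length is at most $\varrho(x)/\kappa$, gives the bound on $|f_j|$.\qed
\end{proof}

\subsubsection*{The composition.}
Define maps into $\R^{p+1}$ by
\[
Y(x)=\Big(x-\sum_s\gamma_s(x)b_s,\ \ \frac M\kappa+\sum_s(1-\gamma_s(x))R_s\Big),\qquad Z_j(x)=f_j(x)\frac{Y(x)}{\|Y(x)\|^2},
\]
with $Z_j=0$ where $Y=0$. The instance has $q=2(p+1)$ and
\[
G_j=\Big(\frac{\sqrt\kappa}{20}\,Y,\ \frac{20}{\sqrt\kappa}\,Z_j\Big),\qquad F_1=\dots=F_n=F,\qquad F(y,z)=\ip yz .
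\]

\begin{lemma}\label{lem:inst}
For small $\eta$, the components are $C^\infty$ and $F\circ G=f$. Conditions \textnormal{(a)--(c)} and \eqref{eq:DM} hold with $\mu_f=L_F=1$, $B_G=\sqrt\kappa$ and $\tilde x^0=0$.
\end{lemma}
\begin{proof}
Write $Y=(Y',Y'')$. Since $x-x^*=Y'-\sum_s(1-\gamma_s)b_s$,
\[
\varrho/\kappa\le\|Y'\|+Y''\le\sqrt2\,\|Y\| .
\]
So $Y$ can vanish only if $M=0$ and $x=x^*$. In that case $Y=(x-x^*,0)$ and $Z_j=Y/2$ near $x^*$. Hence $Z_j$ is $C^\infty$ in all cases.

At most one gate varies at each point, so $\|\partial Y\|\le1+5\sqrt2\le10$. The derivative of $y\mapsto y/\|y\|^2$ has norm $1/\|y\|^2$. Where $Y\ne0$, Lemma~\ref{lem:split} gives
\[
\|\partial Z_j\|\le\frac{\|\nabla f_j\|}{\|Y\|}+\frac{10|f_j|}{\|Y\|^2}\le216(\sqrt2+20)\sqrt c\,\kappa\le\frac\kappa{40}.
\]
By continuity the bound $\|\partial Z_j\|\le\kappa/40$ holds everywhere. Thus $\|\partial G_j\|\le\sqrt\kappa$.

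The gradient of $F$ is $1$-Lipschitz, and $F\circ G=\ip Y{\frac1m\sum_jZ_j}=f$. At $x^*$ we have $Y=(0,M/\kappa)$ and $Z_j=0$, so $B_G\|u(x^*)\|=M/20\le M$. Lemma~\ref{lem:obj} gives (a) and the bound on the initial gap.\qed
\end{proof}

\subsubsection*{What a query discloses.}
A \emph{state} is a list of pointers $k_i\in\{1,\dots,K+1\}$, one for each block. The vectors $v_{ik}$ with $k<k_i$ are \emph{disclosed}. We require each stage to be either \emph{open}, meaning that all its $\ell T_s$ vectors are disclosed, or \emph{closed}, meaning that fewer than half are. The open stages then precede the closed ones. A point $x$ is \emph{regular} for the state if, in every block $i$, either $\|x_i\|>\bar R$ or $|\xi_{ik}|<\eta$ for all $k\ge k_i$.

\begin{lemma}\label{lem:chain}
For small $\eta$, the following hold at every regular point $x$.
\begin{enumerate}
\item[(i)] $\|x-\bar b_s\|>R_s/2$ for every closed stage $s$.
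\item[(ii)] $G_j(x)$ is determined by $x$, the numbers $\xi_{ik}$ and the disclosed vectors. The Jacobian $\partial G_j(x)$ is determined by these data together with $v_{ik_i}$, where $i=i(j)$. No extra vector is needed if $k_i=K+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If some $\|x_i\|>\bar R$, the claim follows from $\bar R\ge2R_1$ and $\|\bar b_s\|\le\frac{10}9R_1$. Otherwise more than half of the coordinates $\xi_{ik}$ of stage $s$ satisfy $|\xi_{ik}|<\eta\le w_k/4$. Then $\|x-\bar b_s\|^2\ge\frac12\cdot\frac9{16}R_s^2>R_s^2/4$.

(ii) By (i), the gates of closed stages vanish near $x$. The gates of open stages involve only disclosed vectors. So near $x$, the map $Y$ is given by a formula in the disclosed vectors. It remains to examine $f_j$, using the last expression in \eqref{eq:fj}.

If $\|x_i\|>\bar R$, then $H(x_i,\xi_i)$ and $H(x_i,\tilde\xi_i)$ both equal $\|x_i\|^2-4r_1^2$ near $x$. In any other block, $\tilde\xi_{ik}=0$ near $x$ for all $k\ge k_i$, because these indices belong to closed stages. So in every block, $H(x_i,\tilde\xi_i)$ is locally given by a formula in the disclosed vectors.

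The only remaining term is $H(x_i,\xi_i)$ for $i=i(j)$, in the case $\|x_i\|\le\bar R$ and $k=k_i\le K$. For $k<l\le K+1$, the difference $h_k-h_l$ involves only coordinates of index at least $k$. Hence
\[
h_k-h_l=\tfrac12(r_k^2-r_l^2)+O(\eta)\ge4\varsigma-O(\eta)>2\varsigma .
\]
All pieces after $k$ are therefore inactive. Near $x$, this term involves only $v_{i1},\dots,v_{ik}$.\qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:low}.}
Fix $\eta$ small enough for Lemmas~\ref{lem:split}--\ref{lem:chain}. Then choose $d>\bar Q$ so large that
\begin{equation}\label{eq:d}
\frac{\ell K(\bar Q+1)\bar R^2}{(d-\bar Q)\eta^2}\le\frac12 .
\end{equation}
Draw the hidden vectors independently and uniformly from the unit spheres of their cells.

We run the algorithm against a simulator that starts with nothing disclosed. Outer queries are answered directly, since $F$ is fixed. At an inner query at $x$, the simulator reads all the numbers $\xi_{ik}$ and aborts if $x$ is not regular. If the query asks for $\partial G_j(x)$, the simulator discloses the next vector of block $i(j)$, if there is one. It then gives the true answer, computed from the data listed in Lemma~\ref{lem:chain}(ii). The output $\hat x$ is tested for regularity in the same way.

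Whenever a disclosure brings the disclosed part of a closed stage to at least one half, the simulator discloses the rest of that stage. This gives a valid state. Indeed, at least half of the blocks then have a disclosed vector in that stage. In those blocks all earlier vectors are disclosed, so every earlier stage is already open.

We now bound the probability of an abort. Fix $(i,k)$, the random seed of the algorithm, and all hidden vectors except $v=v_{ik}$. Until $v$ is disclosed, the run depends on $v$ only through its inner products with at most $\bar Q+1$ adaptively chosen vectors in its cell. Orthonormalize these vectors in order, and pad the list to length $\bar Q+1$. This gives orthonormal $e_1,\dots,e_{\bar Q+1}$, where $e_t$ is a function of $\ip v{e_1},\dots,\ip v{e_{t-1}}$. Given these numbers, the part of $v$ orthogonal to $e_1,\dots,e_{t-1}$ has norm at most one, and its law is invariant under rotations of that orthogonal complement. Therefore
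\[
\E\sum_{t=1}^{\bar Q+1}\ip v{e_t}^2\le\frac{\bar Q+1}{d-\bar Q}.
\]
If $(i,k)$ causes an abort, then $|\ip vx|\ge\eta$ and $\|x_i\|\le\bar R$ at a point tested before $v$ is disclosed. The sum of squares above is then at least $\eta^2/\bar R^2$. By Markov's inequality, a union bound over $(i,k)$ and \eqref{eq:d}, the simulator aborts with probability at most $1/2$.

If there is no abort, the simulated run is the true run. Opening stage $s$ takes at least $\ell T_s/2$ Jacobian queries, each of which discloses a vector of that stage. By \eqref{eq:count}, some stage $s$ is still closed at the end. Lemma~\ref{lem:chain}(i) then gives
\[
\|\hat x-x^*\|\ge R_s/2-R_s/9\ge R_S/3 .
\]
Averaged over the hidden vectors, $\frac12\E\|\hat x-x^*\|^2\ge R_S^2/36>\epsilon$. So this inequality holds for some fixed choice of them. By Lemma~\ref{lem:inst}, that choice is an admissible instance.\qed

\end{document}
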